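\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\F}{\mathcal F}

\title{On Power Ramping and the Stability of Exponential Backoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On the collision channel with infinitely many users, binary exponential backoff is unstable at every positive arrival rate, and so is every other backoff protocol. This paper studies exponential backoff when users also raise their transmission power after failures, according to a non-decreasing ramp. A packet is received if its Signal to Interference and Noise Ratio (SINR) reaches a threshold greater than one. Channel gains are independent and identically distributed, with finite mean and a polynomially bounded lower tail.

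First, we determine exactly which ramps can stabilize the protocol. It is stable at some positive Poisson arrival rate if and only if the power always doubles within a bounded number of failures. In particular, any fixed step in decibels suffices, and no bounded ramp does.

Next, we show that every arrival rate below one packet per slot is sustained by a randomized ramp with a sufficiently large step. Users observe only their own acknowledgments. The peak power is unbounded, but the energy and the delay of a packet have finite moments of all orders. The moment bounds also hold for adversarial traffic that conforms to a token bucket.

Finally, if this ramp is cut off at power $P_{\max}$ by discarding packets, the loss rate is at most $\exp(-\Omega(\log^2P_{\max}))$.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Exponential backoff asks very little of a user. After each failed transmission, the user divides its transmission probability by a constant. It needs no estimate of the backlog and does not listen to the channel between its attempts. On the collision channel, this simplicity is incompatible with stability. Aldous \cite{aldous} proved that binary exponential backoff with infinitely many users is unstable at every positive arrival rate. He conjectured that no other sequence of transmission probabilities does better, and Goldberg and Lapinskas \cite{gl} recently proved this conjecture.

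A wireless user can also choose its power, and a receiver can capture a strong packet in the presence of weak ones. In \cite[Chapter 7]{gore}, Gore exploits this in the Power Controlled First Come First Serve (PCFCFS) splitting algorithm. Older packets transmit with $1+\gamma_c$ times the power of younger ones, where $\gamma_c$ is the SINR threshold. The maximum stable throughput rises from $0.4871$ to $0.5518$, provided that all users track quaternary feedback in every slot. Among the open directions in \cite[Chapter 9]{gore} are the use of more power levels and the combination of power control with binary exponential backoff, the latter in the context of wireless local area networks.

These directions suggest a basic question about the slotted model. Can priority through power replace channel feedback altogether, and make exponential backoff stable? If so, how fast must the power grow, and how much of the channel can be used? Raising the power after each failure is known as \emph{power ramping} and is standard in cellular random access. Its effect on stability is not evident, because the packets that raise their power are also the ones that congest the channel.

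\subsection{Overview and Contributions}

We answer these questions in the model of Section \ref{sec:model}. The results hold for every backoff base $b>1$, every threshold $\gamma_c>1$, and every gain distribution satisfying (\ref{eq:gain}), which includes Rayleigh fading and the absence of fading.

\begin{enumerate}
\item \emph{Characterization} (Theorem \ref{thm:iff}). A non-decreasing ramp makes exponential backoff stable at some positive Poisson arrival rate if and only if there is an $m$ such that the power at least doubles over every $m$ stages.

\item \emph{Throughput arbitrarily close to one} (Theorem \ref{thm:one}). For every $\lambda<1$, a randomized ramp with a sufficiently large fixed step is stable at rate $\lambda$. Delay and energy per packet have finite moments of all orders. No algorithm can exceed rate one, since at most one packet is received in a slot.

\item \emph{Tail bounds} (Theorem \ref{thm:main}). Under an explicit sufficient condition on the rate, a packet fails $k$ times with probability $e^{-\Omega(k^2)}$. The corresponding bound per slot holds for adaptively chosen token bucket traffic, and it bounds the loss caused by a retry limit.

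\item \emph{The step of PCFCFS} (Proposition \ref{prop:stair}). Without fading and for $\gamma_c\ge5$, multiplying the power by $1+\gamma_c$ after each failure gives stability for all $\lambda<0.59$.
\end{enumerate}

Lossless stability uses unboundedly many power levels, whereas PCFCFS uses two. The first result shows that this is unavoidable for exponential backoff. The rates we obtain for a given ramp are lower bounds on its maximum stable throughput, which we do not determine exactly.

Section \ref{sec:review} reviews earlier work. Sections \ref{sec:model} and \ref{sec:algo} specify the model and the algorithm. We prove the stability criterion in Section \ref{sec:analysis} and the characterization in Section \ref{sec:necessity}. Section \ref{sec:explicit} evaluates the criterion, and Section \ref{sec:conclusions} lists open problems.

\section{A Review of Backoff and Power Controlled Random Access}
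\label{sec:review}

In \cite{km}, the authors determine when a backoff protocol on the collision channel delivers only finitely many packets. The instability theorems of \cite{aldous,gl} followed. These works compare the system with a permanently jammed channel, on which packets evolve independently. We borrow this device. For the same channel, no acknowledgment-based protocol is stable above rate $0.531$ \cite{gjkp}, and ternary feedback cannot support more than about $0.568$ \cite{tl}. Throughput approaching one is possible if all users learn the multiplicity of every collision \cite{pippenger}. Backoff with a fixed number of users is a different problem; see \cite{hlr,cmb}.

In \cite{gvs}, the authors show that slotted ALOHA with a fixed retransmission probability is stable below the limiting expected number of successes among $n$ simultaneous transmissions, as $n\to\infty$. In \cite{hkl}, the authors evaluate this limit for SINR capture. It can be positive for heavy-tailed received powers, but it is zero when they are independent and identically distributed with finite mean. Thus this route to stability requires infinite mean received power. In \cite{lkz}, the authors optimize the random choice among finitely many power levels. Randomizing the power to break ties, as we do below, is an idea from this line of work.

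Giving more power to retransmissions is also an established idea. It is studied with finitely many levels in \cite{altman}, under deadlines in \cite{birk}, and for saturated networks in \cite{kk}. In \cite{gharbieh}, the authors compare ramping and backoff in cellular networks by means of a stochastic geometry and queueing model with finitely many power levels. These are the closest studies of the mechanism itself. We are not aware of an earlier proof of positive recurrence for exponential backoff with power ramping in the infinite user model, or of a characterization of the ramps that achieve it.

\section{System Model}
\label{sec:model}

Users send packets to a common receiver in slots $t=0,1,2,\ldots$. Time $t$ is the beginning of slot $t$, and the system is empty at time $0$. Our assumptions are as follows.

\begin{enumerate}
\item Infinite user model: Each packet belongs to a new user, occupies one slot when transmitted, and leaves when received. The $A(s)$ packets that arrive in slot $s$ can first transmit in slot $s+1$.

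\item Traffic: One of the following holds, with rate $\lambda>0$.
\begin{enumerate}
\item Poisson traffic: The $A(s)$ are independent Poisson random variables of mean $\lambda$.
\item Token bucket traffic: For some $B\ge0$, at most $\lambda n+B$ packets arrive in any $n$ consecutive slots. Subject to this, $A(s)$ may depend arbitrarily on the history up to slot $s$, but not on future random choices.
\end{enumerate}

\item Channel gains: Every transmission has its own independent gain, distributed as a random variable $G>0$. For some constants $C,a>0$,
\begin{equation}
E[G]<\infty,\qquad \Pr(G\le x)\le Cx^{a}\quad\forall\; x>0.
\label{eq:gain}
\end{equation}
Examples are $G=1$ (no fading), exponential $G$ (Rayleigh fading) and lognormal $G$. A common path loss is absorbed into the powers. Unequal distances are treated in Remark \ref{rem:near}.

\item Power-based capture: If the transmissions in a slot have powers $P_l$ and gains $G_l$, then transmission $l$ succeeds if and only if
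\begin{equation}
P_lG_l\ge\gamma_c\Big(N_0+\sum_{l'\ne l}P_{l'}G_{l'}\Big).
\label{eq:sinr}
\end{equation}
Here $N_0\ge0$ is the noise power and $\gamma_c>1$. Hence a slot contains at most one success.

\item Acknowledgments only: At the end of a slot, a transmitting user learns whether it succeeded. Users receive no other information.
\end{enumerate}

\section{Power Ramped Exponential Backoff Algorithm}
\label{sec:algo}

\subsection{Description}

The Power Ramped Exponential Backoff (PREB) algorithm has a base $b>1$, a retry limit $K$ and a \emph{ramp}, which is any non-decreasing function $P:[0,\infty)\to(0,\infty)$. Unless stated otherwise, $K=\infty$. A packet that has failed $k$ times is in \emph{stage} $k$. Binary exponential backoff corresponds to $b=2$.

\begin{algorithm}
\caption{PREB, as executed by one user}
\begin{algorithmic}[1]
\STATE $k\leftarrow0$
\FOR{each slot after arrival, until the packet is received or discarded}
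\IF{an independent coin of bias $b^{-k}$ shows heads}
\STATE draw an independent offset $U$ uniformly from $[0,1)$
\STATE transmit at \emph{level} $k+U$, that is, with power $P(k+U)$
\STATE on failure, set $k\leftarrow k+1$ and discard the packet if $k=K$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

We use the following notation:
\begin{eqnarray*}
X_k(t)&=&\mbox{number of packets in stage $k$ at time $t$},\\
r_k(t)&=&b^{-k}X_k(t)\;=\;\mbox{attempt rate of stage $k$},\\
\F_t&=&\mbox{history of the system before slot $t$},\\
Q_k(s)&=&\mbox{expected number of packets that arrive in slot $s$ and fail at least $k$ times}.
\end{eqnarray*}
The \emph{delay} of a packet is the number of slots from its arrival to its success. Its \emph{energy} is the sum of its transmission powers. Under Poisson traffic, $X(t)=(X_k(t))_{k\ge0}$ is a Markov chain on a countable set. As in \cite{gl}, the algorithm is \emph{stable} if the empty state is positive recurrent.

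We say that a ramp \emph{grows geometrically} if, for some $m>0$,
\begin{equation}
P(x+m)\ge2P(x)\quad\forall\;x\ge0.
\label{eq:geo}
\end{equation}
An \emph{envelope} of a ramp is a measurable function $h(u,y)\ge0$ on $[0,1)\times(0,\infty)$, non-decreasing in $u$, such that
\begin{equation}
P(k+u-y)\le h(u,y)\,P(k+u)
\label{eq:env}
\end{equation}
for all integers $k\ge0$ and all $0<y\le k+u$.

\subsection{Examples}

Let $P_0>0$, and let $\rho>1$ be the \emph{step}.
\begin{enumerate}
\item The \emph{staircase ramp} $P(x)=P_0\rho^{\lfloor x\rfloor}$ is ordinary power ramping, and the offsets have no effect on it. It has envelope $h(u,y)=\rho^{\lfloor u-y\rfloor}$.
\item The \emph{continuous ramp} $P(x)=P_0\rho^x$ spreads the power uniformly, in decibels, over one step. It has envelope $h(u,y)=\rho^{-y}$.
\item Every ramp that satisfies (\ref{eq:geo}) has envelope $h(u,y)=2^{1-y/m}$.
\end{enumerate}

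\subsection{Notion of Capture Function}

The reason for stability can be described informally. A packet transmits at most once in each stage, so a high stage has attempt rate at most about $\lambda$, however congested the system is. Congestion increases the total attempt rate only by occupying more stages. With constant power, all these stages interfere with each other. With a geometric ramp, the highest transmission effectively competes with only a few stages below it. Its probability of success therefore stays bounded away from zero as the backlog grows.

To quantify this, let $\mu>0$ and let $y_1,y_2,\ldots$ be a Poisson process of rate $\mu$ on $(0,\infty)$. Let $U_\mu$ have density $\mu e^{\mu u}/(e^\mu-1)$ on $[0,1)$, and let $G_0,G_1,\ldots$ be copies of $G$, all of these being independent. The \emph{capture function} of an envelope $h$ is
\begin{equation}
c(\mu):=\Pr\Big(G_0>\gamma_c\sum_{n\ge1}h(U_\mu,y_n)G_n\Big).
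\label{eq:c}
\end{equation}

\section{Throughput Analysis}
\label{sec:analysis}

Throughout this section, the ramp satisfies (\ref{eq:geo}) and has an envelope for which
\begin{equation}
\lambda<\mu<c(\mu)
\label{eq:crit}
\end{equation}
for some $\mu$. Either traffic model and any retry limit are allowed. The letters $C$ and $a$ denote positive constants that may change from line to line. These constants, and the meaning of ``large'', never depend on time or on $K$.

Set $\nu=(\lambda+\mu)/2$. Choose $\alpha\in(0,\frac14)$, then a large integer $L$, and then $\theta\in(1,b]$ close to $1$, so that
\begin{equation}
b^{2\alpha}<2^{1/(4m)},\qquad
\kappa:=\frac{\mu}{\nu}\big(1-e^{-\nu L}\big)\theta^{-L}>1.
\label{eq:const}
\end{equation}
A state is \emph{$j$-regular} if
\begin{enumerate}
\item[(R1)] $\sum_{i<\alpha j}X_i\le b^{2\alpha j}$,
\item[(R2)] $r_i\le\nu$ for $\alpha j\le i\le j$, and
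\item[(R3)] $r_i\le\theta^{-i/4}$ for $i>j$.
\end{enumerate}
The first two conditions are very likely to hold even on a jammed channel. We show that stage $j$ drains while the state is $j$-regular, and then obtain (R3) by induction from the highest stage downwards.

\subsection{Occupancy and Capture}

Give each packet independent geometric waiting times on $\{1,2,\ldots\}$ with means $1,b,b^2,\ldots$. Let $\tau_k$ be the sum of the first $k$ of them, with $\tau_0=0$. A packet arriving in slot $s$ makes its stage $k$ transmission in slot $s+\tau_{k+1}$, unless it has already left. Its \emph{virtual stage} at time $t$ is the $k$ for which $\tau_k<t-s\le\tau_{k+1}$. This equals its actual stage as long as it is present. With $\pi_k(u):=\Pr(\tau_k<u\le\tau_{k+1})$, we have
\begin{equation}
\sum_{u\ge1}\pi_k(u)=b^k,\qquad
\Pr(\tau_{k+1}>u)\le(k+1)\exp\Big(1-\frac{u}{(k+1)b^k}\Big).
\label{eq:tau}
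\end{equation}
The inequality holds because one of the $k+1$ waiting times must exceed $u/(k+1)$.

\begin{lemma}
\label{lem:occ}
For large $j$ and every $t$, the probability that (R1) or (R2) fails at time $t$ is at most $\exp(-b^{\alpha j/2})$.
\end{lemma}

\begin{proof}
Let $I$ be a finite interval of stages and let $Y_I$ count the packets whose virtual stage at time $t$ lies in $I$. Then $\sum_{i\in I}X_i(t)\le Y_I$. Under Poisson traffic, $Y_I$ is Poisson with mean at most $\lambda\sum_{i\in I}b^i$, by (\ref{eq:tau}). Thus
\begin{equation}
E\big[e^{zY_I}\big]\le\exp\Big((e^z-1)\Big(\lambda\sum_{i\in I}b^i+C\Big)\Big)\quad\forall\;z\ge0.
\label{eq:mgf}
\end{equation}
The Appendix proves (\ref{eq:mgf}) for token bucket traffic.

Taking $z=1$, we see that (R1) fails with probability at most $\exp(Cb^{\alpha j}-b^{2\alpha j})$. Taking $z>0$ with $(e^z-1)\lambda<z\nu$, we obtain $\Pr(r_i(t)>\nu)\le C\exp(-ab^i)$. Summing over $i\ge\alpha j$ completes the proof.
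\end{proof}

Let $J_j$ denote $N_0$ plus the total power received in slot $t$ from stages below $\alpha j$. These stages use levels below $j/4+1$. By (\ref{eq:geo}), $P(j/4+1)\le C2^{-j/(4m)}P(j/2)$ for $j\ge4$. Hence, by (\ref{eq:const}), whenever (R1) holds,
\begin{equation}
E[J_j\mid\F_t]\le\Big(\frac{N_0}{P(0)}+b^{2\alpha j}E[G]\Big)P(j/4+1)\le Ce^{-aj}P(j/2).
\label{eq:low}
\end{equation}

\begin{lemma}
\label{lem:cap}
Let $j$ be large and let $X(t)$ be $j$-regular. For $j/2\le k\le j$, let $S_k$ be the indicator of a success in slot $t$ by a packet whose stage lies in $[k,j]$. Then
\[
E[S_k\mid\F_t]\ge\mu\Big(1-\exp\Big(-\sum_{i=k}^jr_i(t)\Big)\Big).
\]
\end{lemma}

\begin{proof}
All probabilities are conditional on $\F_t$. Define
\[
\varphi_\eta(u)=\Pr\Big(G_0>\gamma_c\Big(\eta+\sum_nh(u,y_n)G_n\Big)\Big).
\]
This function is non-increasing in $u$, and $E[\varphi_\eta(U_\mu)]\to c(\mu)$ as $\eta\downarrow0$. Fix $\eta>0$ with $E[\varphi_\eta(U_\mu)]>\mu$. Write $p_i=b^{-i}$. For large $j$, (R2) gives
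\begin{equation}
\frac{X_ip_i}{1-p_i}\le\mu\quad\forall\;\alpha j\le i\le j.
\label{eq:intensity}
\end{equation}

The \emph{leader} is the transmission of highest level among those in stages at most $j$. It exists and has stage at least $k$ with probability
\[
1-\prod_{i=k}^j(1-p_i)^{X_i}\ge1-\exp\Big(-\sum_{i=k}^jr_i\Big).
\]
It suffices to show that, given that the leader has stage $i\ge j/2$, it succeeds with probability at least $\mu$.

Condition further on the identity of the leader and on its offset $u$. The other packets of stage $i$ then transmit independently with probability $q=p_iu/(1-p_i+p_iu)$, at levels uniform on $[i,i+u)$. Packets in stages below $i$ or above $j$ are unaffected by the conditioning, and so are all gains.

A uniform point that is present with probability $q$ can be realized as a subset of a homogeneous Poisson process of total mean $-\ln(1-q)$, by selecting a random point of the process if there is one. Here $-\ln(1-q)\le p_iu/(1-p_i)$. For a lower stage $l\ge\alpha j$, we have $-\ln(1-p_l)\le p_l/(1-p_l)$. By (\ref{eq:intensity}), the distances from $i+u$ to the other levels used in stages $[\alpha j,i]$ can therefore be realized as a subset of $\{y_n\}$. By (\ref{eq:env}), their interference is stochastically at most $P(i+u)\sum_nh(u,y_n)G_n$.

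By (\ref{eq:low}), $\Pr(J_j>\eta P(j/2))\le Ce^{-aj}$. By (R3), some packet above stage $j$ transmits with probability at most $C\theta^{-j/4}$. Since $P(j/2)\le P(i+u)$, the leader succeeds with probability at least $\varphi_\eta(u)-Ce^{-aj}$.

Finally, we average over $u$. Its density is proportional to $(1-p_i+p_iu)^{X_i-1}$, whose logarithmic derivative is at most $\mu$ by (\ref{eq:intensity}). The ratio of this density to that of $U_\mu$ is thus non-increasing, so $u$ is stochastically smaller than $U_\mu$. The success probability is at least $E[\varphi_\eta(U_\mu)]-Ce^{-aj}$, which exceeds $\mu$ for large $j$.
\end{proof}

\subsection{Drift}

For a given $j$, let $k_0=\lceil j/2\rceil$ and $\omega=1/(\theta-1)$. Define
\[
V(t)=\sum_{k=k_0}^{j-1}\theta^{k-j}\sum_{i=k+1}^jX_i(t),\qquad
W(t)=\sum_{i=k_0}^j\theta^{i-j}r_i(t).
\]
The coefficient of $X_i$ in $V$ is at most $\omega\theta^{i-j}$. Hence
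\begin{equation}
\theta^{-1}X_j\le V\le\omega b^jW.
\label{eq:VW}
\end{equation}
We estimate an exponential moment of $V$, following the general method of \cite{hajek}.

\begin{lemma}
\label{lem:drift}
There are $\zeta,\delta>0$ such that, if $j$ is large and $X(t)$ is $j$-regular, then
\[
E\big[e^{\zeta V(t+1)}\mid\F_t\big]\le\exp\big(\zeta V(t)-\delta b^{-j}V(t)+C\theta^{-j/2}\big).
\]
\end{lemma}

\begin{proof}
All expectations are conditional on $\F_t$. Let $M_k$ be the number of stage $k$ transmissions in slot $t$. A packet enters the stages $[k+1,j]$ only by failing in stage $k$, and any success in these stages removes a packet. So $\sum_{i=k+1}^jX_i$ changes by at most $M_k-S_k$. Therefore $V(t+1)-V(t)\le\Delta^+-\Delta^-$, where
\[
\Delta^+=\sum_{k=k_0}^{j-1}\theta^{k-j}M_k,\qquad
\Delta^-=\sum_{k=k_0}^{j-1}\theta^{k-j}S_k\in[0,\omega].
\]

Put $z_k=\sum_{i=k+1}^{\min(k+L,j)}r_i$, so that $z_k\le\nu L$ by (R2). Lemma \ref{lem:cap} and the concavity of $1-e^{-z}$ give
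\[
E[S_k]\ge\mu(1-e^{-z_k})\ge\frac{\mu(1-e^{-\nu L})}{\nu L}\,z_k.
\]
If $k_0+L\le i\le j$, then $r_i$ occurs in $z_k$ for the $L$ values $k=i-L,\ldots,i-1$. For each of them, $\theta^{k-j}\ge\theta^{i-j-L}$. Thus
\begin{equation}
E[\Delta^-]\ge\kappa\sum_{i=k_0+L}^j\theta^{i-j}r_i\ge\kappa W-C\theta^{-j/2}.
\label{eq:service}
\end{equation}

The $M_k$ are independent binomial random variables with means $r_k$, and $\theta^{k-j}\le1$. By convexity of the exponential function, for $\zeta>0$,
\begin{align*}
\ln E\big[e^{2\zeta\Delta^+}\big]&\le\sum_{k=k_0}^{j-1}r_k\big(e^{2\zeta\theta^{k-j}}-1\big)\le(e^{2\zeta}-1)W,\\
\ln E\big[e^{-2\zeta\Delta^-}\big]&\le-\frac{1-e^{-2\zeta\omega}}{\omega}E[\Delta^-].
\end{align*}
The Cauchy--Schwarz inequality and (\ref{eq:service}) yield
\[
\ln E\big[e^{\zeta(\Delta^+-\Delta^-)}\big]\le
\frac12\Big(e^{2\zeta}-1-\kappa\frac{1-e^{-2\zeta\omega}}{\omega}\Big)W+C\theta^{-j/2}.
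\]
The coefficient of $W$ is $\zeta(1-\kappa)+O(\zeta^2)$, which is negative for a small fixed $\zeta$. The result follows from (\ref{eq:VW}).
\end{proof}

\begin{lemma}
\label{lem:cascade}
For large $j$ and every $t$,
\[
\Pr\big(r_j(t)>\theta^{-j/4}\big)\le2\exp(-b^{\alpha j/4}).
\]
\end{lemma}

\begin{proof}
Let $v=b^j\theta^{-j/3}$ and $T=\lceil b^{2j}\rceil$. If $V\ge v$ and $j$ is large, then $\delta b^{-j}V-C\theta^{-j/2}\ge\theta^{-j/2}$. Treating the cases $V\ge v$ and $V<v$ separately, Lemma \ref{lem:drift} gives
\begin{equation}
E\big[e^{\zeta V(u+1)}\mid\F_u\big]\le\exp(-\theta^{-j/2})\,e^{\zeta V(u)}+e^{\zeta v+1}
\label{eq:contract}
\end{equation}
whenever $X(u)$ is $j$-regular.

Let $s=\max(0,t-T)$, and let $\mathcal R$ be the event that $X(s),\ldots,X(t-1)$ are all $j$-regular. If $s=0$, then $V(s)=0$. If $s>0$ and $X(s)$ is $j$-regular, then $V(s)\le Cb^j$ by (R2) and (\ref{eq:VW}), while $(t-s)\theta^{-j/2}\ge b^{3j/2}$. In either case, iterating (\ref{eq:contract}) gives, for large $j$,
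\[
E\big[e^{\zeta V(t)}\mathbf 1_{\mathcal R}\big]\le1+Te^{\zeta v+1}.
\]
If $r_j(t)>\theta^{-j/4}$, then $V(t)>b^j\theta^{-j/4-1}$. The latter quantity is at least $b^{3j/4}/\theta$, and its ratio to $v$ tends to infinity. By Markov's inequality, for large $j$,
\begin{equation}
\Pr\big(r_j(t)>\theta^{-j/4},\ \mathcal R\big)\le\exp(-b^{j/2}).
\label{eq:onR}
\end{equation}

Fix a horizon $H$. Put $\beta_j=\max_{t\le H}\Pr(r_j(t)>\theta^{-j/4})$ and $\epsilon_j=\exp(-b^{\alpha j/4})$. From (\ref{eq:onR}), Lemma \ref{lem:occ} and a union bound for the failure of $\mathcal R$,
\[
\beta_j\le\exp(-b^{j/2})+T\exp(-b^{\alpha j/2})+T\sum_{i>j}\beta_i.
\]
There is a $j_0$, independent of $H$, such that for $j\ge j_0$ this inequality holds, its first two terms sum to at most $\epsilon_j$, and $2T\sum_{i>j}\epsilon_i\le\epsilon_j$. No packet reaches stage $H$ by time $H$, so $\beta_j=0$ for $j\ge H$. Downward induction gives $\beta_j\le2\epsilon_j$ for all $j\ge j_0$. Since $H$ is arbitrary, the lemma follows.
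\end{proof}

\subsection{Stability, Delay and Energy}

\begin{theorem}
\label{thm:main}
Suppose that the ramp grows geometrically and has an envelope with $\lambda<\mu<c(\mu)$ for some $\mu$. Under either traffic model, there are $C,a>0$ such that the following hold for every slot $s$.
\begin{enumerate}
\item[(a)] For every retry limit $K$ and every integer $0\le k\le K$, $Q_k(s)\le Ce^{-ak^2}$.
\item[(b)] For $K=\infty$ and $u\ge1$, the expected number of packets that arrive in slot $s$ and have delay greater than $u$ is at most $Ce^{-a(\ln u)^2}$.
\item[(c)] If $\ln P(x)=O(x)$ as $x\to\infty$, then for every $n\ge1$ the expected sum of the $n$th powers of the energies of the packets arriving in slot $s$ is bounded uniformly in $s$.
\item[(d)] For $K=\infty$ and Poisson traffic, PREB is stable.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $k<K$ be large. Call a time \emph{$k$-quiet} if (R1) holds with $j=k$, and $r_i\le\theta^{-i/4}$ for all $i\ge\alpha k$. By Lemmas \ref{lem:occ} and \ref{lem:cascade}, there is a $\sigma>0$ such that any given time fails to be $k$-quiet with probability at most $\exp(-b^{\sigma k})$.

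Condition on the history at a $k$-quiet time, and on the decision of a given stage $k$ packet to transmit. Let $G_0$ be its gain. It can fail only if another packet of stage at least $\alpha k$ transmits, or if $P(k)G_0<\gamma_cJ_k$. The first event has probability at most $C\theta^{-\alpha k/4}$. With $a$ as in (\ref{eq:low}), the second requires
\[
J_k>e^{-ak/2}P(k)\quad\mbox{or}\quad G_0<\gamma_ce^{-ak/2}.
\]
Both have probability exponentially small in $k$, by (\ref{eq:low}) and (\ref{eq:gain}).

Let $T=\lceil b^{2k}\rceil$. A packet that arrives in slot $s$ and fails $k+1$ times satisfies at least one of the following.
\begin{enumerate}
\item It fails in stage $k$ at a $k$-quiet time. Each packet transmits at most once in stage $k$, so the expected number of such packets is at most $Ce^{-ak}Q_k(s)$.
\item It has $\tau_{k+1}>T$. By (\ref{eq:tau}), the expected number is at most $C(k+1)\exp(-b^k/(k+1))$.
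\item Some time in $(s,s+T]$ is not $k$-quiet. By the Cauchy--Schwarz inequality, the expected number is at most $\big(E[A(s)^2]\,T\exp(-b^{\sigma k})\big)^{1/2}$.
\end{enumerate}
The moments of $A(s)$ are bounded in both traffic models. Hence, after decreasing $a$,
\[
Q_{k+1}(s)\le e^{-ak}Q_k(s)+e^{-k^3}
\]
for all large $k$. Also, $Q_k(s)\le E[A(s)]$ for all $k$. Induction gives $Q_k(s)\le Ce^{-ak^2/4}$.

(b) Take $k=\lfloor\frac12\log_bu\rfloor$. A packet with delay greater than $u$ either fails $k+1$ times or has $\tau_{k+1}>u$. Apply (a) and (\ref{eq:tau}), noting that $ub^{-k}\ge\sqrt u$.

(c) A packet that fails exactly $k$ times has energy at most $(k+1)P(k+1)$. By (a), the quantity in question is at most $C\sum_k(k+1)^nP(k+1)^ne^{-ak^2}<\infty$.

(d) A packet that arrived in slot $t-u$ and is present at time $t$ has stage at most $u-1$ and delay at least $u$. By (b),
\[
\sup_tE\Big[\sum_k(k+1)X_k(t)\Big]<\infty.
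\]
So there is a finite set of states that contains $X(t)$ with probability at least $\frac12$ for every $t$. Some state $x$ then has $\limsup_t\Pr(X(t)=x)>0$, and is therefore positive recurrent.

The empty state can be reached from $x$. Indeed, if no packets arrive, stage $0$ is empty after one slot. The remaining packets can then transmit one at a time until each succeeds, which has positive probability because the ramp is unbounded. Hence the empty state is positive recurrent.
\end{proof}

Under Poisson traffic, dividing the expectations in (a), (b) and (c) by $\lambda$ gives the corresponding probabilities and moments for a typical packet.

\begin{remark}
The order $k^2$ in (a) is best possible for the staircase and continuous ramps under Poisson traffic. Two packets arriving together both transmit in each of the next $k$ slots with probability $b^{-k(k-1)}$, as long as they are present. Each time, with a fixed positive probability, the ratio of their received powers lies in $(1/\gamma_c,\gamma_c)$ and both fail. Thus $Q_k(s)\ge e^{-Ck^2}$ for $1\le k\le K$.
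\end{remark}

\begin{remark}
\label{rem:near}
Suppose that each user also has a fixed path gain in $[1/\chi,1]$, unknown to the user. Then (\ref{eq:sinr}) with threshold $\chi\gamma_c$ is a sufficient condition for success. Our proof uses only lower bounds on success probabilities. Hence (a), (b) and (c) remain true if $c(\mu)$ is computed with $\chi\gamma_c$ in place of $\gamma_c$.
\end{remark}

\section{Characterization of Stabilizing Ramps}
\label{sec:necessity}

In this section, traffic is Poisson and $K=\infty$. A ramp that violates (\ref{eq:geo}) has arbitrarily long stretches on which the power is nearly constant. We show that congestion sustains itself on such a stretch, in the spirit of \cite{aldous}. The ramp may be very steep elsewhere, so we cannot expect this congestion to last forever. Instead, we show that its duration outweighs the small probability of creating it.

\begin{lemma}
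\label{lem:jam}
For every $\varepsilon>0$ there is a $Z$, depending only on $\varepsilon$ and the law of $G$, with the following property. If
\[
P(k+n+1)\le2P(k)\quad\mbox{and}\quad\sum_{i=k}^{k+n}r_i(t)\ge Z,
\]
then, given $\F_t$, the probability of a success in slot $t$ in a stage at most $k+n$ is at most $\varepsilon$. The value $n=\infty$ is allowed, with $P(\infty)=\sup_xP(x)$.
\end{lemma}

\begin{proof}
Divide the powers of the transmissions in stages at most $k+n$ by $2P(k)$. This gives weights $w_l\in(0,1]$, with sum $w$. Each transmission in stages $[k,k+n]$ contributes at least $\frac12$. By Chebyshev's inequality, $\Pr(w<Z/4)\le4/Z$.

Now condition on the weights, and put $g=E[\min(G,1)]>0$. Chebyshev's inequality applied to $\sum_lw_l\min(G_l,1)$ gives
\[
\Pr\Big(\sum_lw_lG_l<gw/2\Big)\le\frac4{g^2w}.
\]
A successful transmission supplies at least half of $\sum_lw_lG_l$. Outside the event above, a success thus requires $w_lG_l\ge gw/4$ for some $l$. Since $w_l\le1$, this has probability at most
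\[
\sum_l\frac{4w_l}{gw}E\big[G\,\mathbf 1_{\{G\ge gw/4\}}\big]=\frac4gE\big[G\,\mathbf 1_{\{G\ge gw/4\}}\big].
\]
All three bounds tend to zero as $Z\to\infty$, uniformly in $w\ge Z/4$.
\end{proof}

\begin{proposition}
\label{prop:unstable}
If the ramp does not grow geometrically, then PREB is unstable for every $\lambda>0$. If the ramp is bounded, the empty state is transient.
\end{proposition}

\begin{proof}
\emph{Step 1: Constants.} Let $D=4b^2/(b-1)^2$ and $T_j=\lceil Db^j\rceil\le2Db^j$. Since $E[\tau_{j+1}^2]\le2E[\tau_{j+1}]^2\le Db^{2j}/2$,
\begin{equation}
\sum_{u=1}^{T_j}\pi_j(u)\ge b^j-E\big[(\tau_{j+1}-T_j)^+\big]\ge b^j-\frac{E[\tau_{j+1}^2]}{T_j}\ge\frac{b^j}2.
\label{eq:fill}
\end{equation}
Let $\varepsilon=\min(\frac12,\frac{\lambda}{32D})$ and take $Z$ from Lemma \ref{lem:jam}. In this proof, put $L=\lceil8Z/\lambda\rceil$ and $\Lambda=\lceil8D+\lambda\rceil$. An integer $n>L$ will be chosen at the end, and the constants $C,a$ below do not depend on $k$ or $n$.

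There are arbitrarily large integers $k$ with $P(k+n+1)\le2P(k)$. Indeed, for every $m\ge2n+4$ there is an $x$ with $P(x+m)<2P(x)$, and we can take $k=\lceil x+m/2\rceil$. Fix such a $k$.

Call slot $t$ \emph{jammed} if $\sum_{i=k}^{k+n}r_i(t)\ge Z$. Let $\xi_t$ be the indicator that slot $t$ is jammed and contains a success in a stage at most $k+n$.

\emph{Step 2: An initial burst.} Put $t_0=T_{k+L}$. Let $\mathcal E$ be the event that at least $\Lambda$ packets arrive in each of the slots $0,\ldots,2t_0-1$. Then
\begin{equation}
\Pr(\mathcal E)\ge\exp(-Cb^{k+L}).
\label{eq:cost}
\end{equation}
Condition on $\mathcal E$. The arrival counts remain independent, and each stochastically dominates a Poisson random variable of mean $\lambda$. The waiting times, offsets and gains are unaffected. In particular, $\Pr(\xi_t=1\mid\F_t)\le\varepsilon$ still holds.

For $t_0\le t<2t_0$, let $\ell(t)=k+L$. For $t\ge2t_0$, let $\ell(t)$ be the largest $\ell\le k+n$ with $T_\ell\le t-t_0$. We monitor the pairs $(j,t)$ with $t\ge t_0$ and $\ell(t)-L<j\le\ell(t)$. Let $Y_j(t)$ count the packets that arrive in slots $t-T_j,\ldots,t-1$ and have virtual stage $j$ at time $t$. A monitored pair is \emph{good} if
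\begin{align*}
Y_j(t)&\ge\Lambda b^j/4 &&\mbox{when }t<2t_0,\\
Y_j(t)&\ge\lambda b^j/4\quad\mbox{and}\quad\sum_{s=t-T_j}^{t-1}\xi_s\le2\varepsilon T_j &&\mbox{when }t\ge2t_0.
\end{align*}
By (\ref{eq:fill}), in the first case $Y_j(t)$ dominates a sum of independent indicators with mean at least $\Lambda b^j/2$. In the second case it dominates a Poisson random variable with mean $\lambda b^j/2$, and the sum of the $\xi_s$ is dominated by a binomial random variable with parameters $T_j$ and $\varepsilon$. Chernoff bounds show that a monitored pair fails to be good with probability at most $2\exp(-ab^j)$.

\emph{Step 3: Persistence.} Suppose that all monitored pairs with $t\le H$ are good. We show by induction on $t$ that the slots $t_0,\ldots,H$ are jammed.

Note that $X_j(t)$ is at least $Y_j(t)$ minus the number of successes in stages at most $j$ during slots $t-T_j,\ldots,t-1$. If $t<2t_0$, this number is at most $T_j$, so
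\[
r_j(t)\ge\Lambda/4-2D\ge\lambda/8.
\]
If $t\ge2t_0$, these slots lie in $[t_0,t-1]$ and are jammed by the induction hypothesis. The number of successes is then at most $2\varepsilon T_j\le\lambda b^j/8$, and again $r_j(t)\ge\lambda/8$. The $L$ monitored stages lie in $[k,k+n]$, and their rates sum to at least $Z$. So slot $t$ is jammed.

\emph{Step 4: Return time.} Take $H=\lfloor\exp(ab^{k+n-L}/2)\rfloor$, with $a$ as in Step 2. Each $\ell<k+n$ equals $\ell(t)$ for at most $T_{\ell+1}$ values of $t$. The probability that some monitored pair with $t\le H$ is not good is therefore at most
\begin{equation}
2L\sum_{\ell\ge k+L}T_{\ell+1}\exp(-ab^{\ell-L})+2LH\exp(-ab^{k+n-L}),
\label{eq:union}
\end{equation}
which is below $\frac12$ for large $k$. On $\mathcal E$, the system is also non-empty at times $1,\ldots,t_0$. By (\ref{eq:cost}), the unconditional expected return time to the empty state is at least
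\[
\tfrac12\big\lfloor\exp(ab^{k+n-L}/2)\big\rfloor\exp(-Cb^{k+L}).
\]
Choose $n$ with $ab^{n-L}/2>Cb^L$, and let $k\to\infty$. The bound diverges, so the expected return time is infinite.

If the ramp is bounded, then $P(\infty)\le2P(k)$ for all large $k$, and we can take $n=H=\infty$. Only the first term of (\ref{eq:union}) is then needed. With positive probability, the system never empties again.
\end{proof}

\begin{theorem}
\label{thm:iff}
Let $b>1$ and $\gamma_c>1$, and let the gains satisfy (\ref{eq:gain}). With a non-decreasing ramp and no retry limit, PREB is stable at some positive Poisson arrival rate if and only if the ramp grows geometrically.
\end{theorem}

\begin{proof}
Necessity is Proposition \ref{prop:unstable}. For sufficiency, use the envelope $h(u,y)=2^{1-y/m}$. The sum in (\ref{eq:c}) has mean $2m\mu E[G]/\ln2$, so it tends to zero in probability as $\mu\downarrow0$. Since $G_0>0$, we have $c(\mu)\to1$. Thus $c(\mu)>\mu$ for small $\mu$, and Theorem \ref{thm:main}(d) applies.
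\end{proof}

In particular, capture due to fading with finite mean does not stabilize exponential backoff at constant power. Neither does a power that grows polynomially in the number of failures.

\section{Performance Results}
\label{sec:explicit}

We now evaluate the criterion of Theorem \ref{thm:main}. Write $\ln^+x=\max(0,\ln x)$ and
\[
\Gamma=1+E\big[\ln^+(\gamma_cG_1/G_0)\big].
\]
This is finite by (\ref{eq:gain}), and equals $1+\ln\gamma_c$ without fading.

\begin{theorem}
\label{thm:one}
For the continuous ramp with step $\rho$, all conclusions of Theorem \ref{thm:main} hold whenever
\begin{equation}
\lambda<\frac{\ln\rho}{\ln\rho+\Gamma}.
\label{eq:one}
\end{equation}
In particular, every $\lambda<1$ is sustained by a sufficiently large fixed step. Under Rayleigh fading, the conclusions hold whenever
\begin{equation}
\lambda\,(1+\gamma_c)^{\lambda/\ln\rho}<1.
\label{eq:ray}
\end{equation}
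\end{theorem}

\begin{proof}
For $z>0$, we have $\int_0^\infty\min(1,z\rho^{-y})\,dy\le(1+\ln^+z)/\ln\rho$. If non-negative numbers sum to at least $1$, so do their truncations at $1$. Hence
\[
1-c(\mu)\le E\Big[\sum_n\min\Big(1,\frac{\gamma_cG_n}{G_0}\rho^{-y_n}\Big)\Big]\le\frac{\mu\Gamma}{\ln\rho}.
\]
So $c(\mu)>\mu$ for every $\mu$ below the right side of (\ref{eq:one}).

Under Rayleigh fading, we may take $G$ to be exponential with mean $1$, since (\ref{eq:c}) is invariant under scaling of the gains. The Laplace functional of the Poisson process gives
\[
c(\mu)=E\Big[\exp\Big(-\gamma_c\sum_n\rho^{-y_n}G_n\Big)\Big]
=\exp\Big(-\mu\int_0^\infty\frac{\gamma_c\rho^{-y}}{1+\gamma_c\rho^{-y}}\,dy\Big)
=(1+\gamma_c)^{-\mu/\ln\rho}.
\]
If (\ref{eq:ray}) holds, then (\ref{eq:crit}) holds for $\mu$ slightly greater than $\lambda$.
\end{proof}

\begin{remark}
With a finite retry limit $K$, the continuous ramp never exceeds $P_{\max}=P_0\rho^K$. Fix $\lambda<1$ and a step satisfying (\ref{eq:one}). By Theorem \ref{thm:main}(a), the expected number of discarded packets per slot of arrivals is at most
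\[
C\exp\big(-a\ln^2(P_{\max}/P_0)\big),
\]
where $C$ and $a$ do not depend on $P_{\max}$. The loss thus decreases faster than any inverse power of $P_{\max}$.
\end{remark}

\begin{proposition}
\label{prop:stair}
Consider the staircase ramp with step $\rho$, without fading. All conclusions of Theorem \ref{thm:main} hold in each of the following cases:
\begin{enumerate}
\item[(a)] $\lambda<\ln2$, and $\rho$ is sufficiently large in terms of $\lambda$ and $\gamma_c$;
\item[(b)] $\lambda<0.59$, $\gamma_c\ge5$ and $\rho\ge1+\gamma_c$.
\end{enumerate}
\end{proposition}

\begin{proof}
The event in (\ref{eq:c}) requires that no $y_n$ lie in $(0,U_\mu]$. This has probability $E[e^{-\mu U_\mu}]=\mu/(e^\mu-1)$. The points beyond $U_\mu$ independently contribute $I=\sum_{n\ge1}\rho^{-n}\Pi_n$, where the $\Pi_n$ are independent Poisson random variables of mean $\mu$. With $\Phi=\Pr(I<1/\gamma_c)$, we obtain $c(\mu)=\mu\Phi/(e^\mu-1)$. Thus $c(\mu)>\mu$ is equivalent to
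\begin{equation}
e^\mu-1<\Phi.
\label{eq:stair}
\end{equation}
Since $E[I]=\mu/(\rho-1)$, we have $\Phi\to1$ as $\rho\to\infty$. This proves (a).

For (b), $\Phi$ is non-decreasing in $\rho$, so we take $\rho=1+\gamma_c$ and $\mu=0.59$. Write $I=(\Pi_1+I')/\rho$, where $I'$ has the law of $I$ and is independent of $\Pi_1$. Then $I<1/\gamma_c$ means $\Pi_1+I'<1+1/\gamma_c$, which forces $\Pi_1\in\{0,1\}$. Hence
\[
\Phi=\mu e^{-\mu}\Phi+e^{-\mu}\Pr(I<1+1/\gamma_c),\qquad\mbox{so}\qquad
\Phi=\frac{\Pr(I<1+1/\gamma_c)}{e^\mu-\mu}.
\]
The mean of $I$ is $\mu/\gamma_c<1/\gamma_c$ and its variance is $\mu/(\rho^2-1)\le0.59/35$. By Chebyshev's inequality, the numerator exceeds $0.983$. On the other hand, $e^{0.59}<1.804$ gives $(e^\mu-1)(e^\mu-\mu)<0.977$. This proves (\ref{eq:stair}).
\end{proof}

Case (b) includes the threshold $\gamma_c=7$ dB used for PCFCFS in \cite{gore}. Table \ref{tab:rates} evaluates Theorem \ref{thm:one} at this threshold. Its entries are guarantees for every base $b>1$.

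\begin{table}[htbp]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|}\hline
Step $\rho$ & 2 dB & 4 dB & 6 dB & 10 dB & 20 dB & 40 dB\\ \hline
No fading, from (\ref{eq:one}) & 0.14 & 0.26 & 0.34 & 0.46 & 0.63 & 0.77\\ \hline
Rayleigh fading, from (\ref{eq:ray}) & 0.30 & 0.43 & 0.51 & 0.61 & 0.74 & 0.84\\ \hline
\end{tabular}
\caption{Arrival rates, rounded down, up to which the continuous ramp is proved stable for $\gamma_c=7$ dB. The two rows use different estimates of $c(\mu)$.}
\label{tab:rates}
\end{table}

\section{Conclusions}
\label{sec:conclusions}

Under SINR capture, geometric growth of the power is both necessary and sufficient for a non-decreasing ramp to stabilize exponential backoff at some positive rate. With a randomized ramp and a large step, users that hear only their own acknowledgments can use any fraction of the slots below one, with finite moments of energy and delay. The price is an unbounded peak power or, with a power cap, a small loss rate. We have not optimized the constants in the tail bounds, and the steps needed for rates near one are far larger than those used in practice.

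The following problems remain open.
\begin{enumerate}
\item Determine the exact maximum stable throughput of a given ramp. Our criterion allows every stage below the leader to carry the full arrival rate, which is pessimistic.
\item Determine the least mean energy per packet with which an acknowledgment-based algorithm can sustain rate $1-\varepsilon$.
\item Extend the results to uniform contention windows and carrier sensing. Our proofs use the memoryless waiting times of the model in \cite{aldous,gl}.
\end{enumerate}

\appendix
\section{Proof of (\ref{eq:mgf}) for Token Bucket Traffic}

Place a ticket at each time $n/\lambda$, for $n=0,1,2,\ldots$. A packet arriving in slot $s$ takes the first unused ticket with $n/\lambda\ge s$. We claim that $n/\lambda\le s+d$, where $d=1+B/\lambda$.

Just after the packet takes ticket $n$, let $n_0$ be the least index such that tickets $n_0,\ldots,n$ are all used. Ticket $n_0-1$ is unused or does not exist. So all holders of these tickets arrived after time $(n_0-1)/\lambda$, and no later than slot $s$. The token bucket constraint gives
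\[
n-n_0+1\le\lambda\Big(s-\frac{n_0-1}{\lambda}+1\Big)+B,
\]
which is the claim.

Attach an independent sequence of waiting times to every ticket in advance, and let each packet use the sequence of its ticket. Nothing about a sequence is revealed before its ticket is taken. This construction therefore has the correct law, even when the arrivals are adaptive.

Let $I=[k,l]$. The holder of ticket $n$ can have virtual stage in $I$ at time $t$ only if the waiting times of that ticket satisfy
\[
\tau_k-d<t-n/\lambda\le\tau_{l+1}.
\]
These events are independent for different $n$. An interval of length $x$ contains at most $\lambda x+1$ of the points $t-n/\lambda$. Hence their probabilities sum to at most
\[
\lambda\big(E[\tau_{l+1}-\tau_k]+d\big)+1=\lambda\sum_{i\in I}b^i+\lambda+B+1.
\]
Thus $Y_I$ is bounded by a sum of independent indicators with at most this mean, and (\ref{eq:mgf}) follows. \qed

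\end{document}
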